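# A Parameter-Robust Approximation Scheme for Global Minima in Nonlinear PDE Constrained Optimization

Claude

*Autonomous unpublished manuscript*

Tracking problems governed by a nonlinear PDE or a variational inequality are in general nonconvex, and a local minimizer can be arbitrarily worse than a global one. We show that robustness in the mesh size and the Tikhonov parameter β, familiar from linear problems, extends to global optimization. First, we give a nonlinear version of the Schur complement bound of Pearson and Wathen. For the quadratic tracking cost and any maximal monotone state operator, one solve of the state equation under proportional feedback gives at most twice the globally optimal cost. For general monotone operators, such solves cannot deterministically improve this factor unless their number is exponential in the dimension. Our main result concerns uniformly elliptic and parabolic equations with distributed control and observation and an arbitrary pointwise monotone nonlinearity, discretized by lumped linear elements on quasi-uniform meshes and backward Euler in time. For these, a control within a factor 1+ε of the global optimum is found by a number of exact feedback solves that is independent of the mesh size, the time step, β, the domain, the horizon, the desired state and the nonlinearity. Our bound on this number is exponential in a power of 1/ε. Nonlinearities with slope at least −λ are covered when λ√β is bounded, and pointwise constraints are covered up to a quantified violation.

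**Key words and phrases:** PDE constrained optimization; global optimization; parameter robustness; monotone operators; variational inequalities.

## 1 Introduction

A central aim in PDE constrained optimization is to solve the control problem at a bounded multiple of the cost of one PDE solve, however fine the mesh and however weak the regularization. For distributed Poisson control this has been achieved [15, 19]. Pearson and Wathen [15] compare the Schur complement $S$ of the optimality system with a factorized *matching* approximation $\hat S$,

$$S=KM^{-1}K+\tfrac1\beta M,\qquad \hat S=\Big(K+\tfrac1{\sqrt\beta}M\Big)M^{-1}\Big(K+\tfrac1{\sqrt\beta}M\Big),\tag{1.1}$$

where $K$ and $M$ are the stiffness and mass matrices. They prove that the eigenvalues of $\hat S^{-1}S$ lie in $[\frac12,1]$. The idea has since been applied to time-dependent problems [14] and to Newton systems for constrained problems [18].

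Here we pursue the same aim for the nonlinear problem

$$\min_{y,u}\ \|y-\hat y\|_{L_2}^2+\beta\|u\|_{L_2}^2\tag{1.2}$$
$$\text{s.t.}\quad \omega\,\partial_t y-\nabla\cdot a(x,t,\nabla y)+g(x,t,y)\ni u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$

The elliptic case is $\omega=0$, and the parabolic case, with a given initial state, is $\omega=1$. The flux $a$ is strongly monotone and Lipschitz in $\nabla y$. The function $g$ may be multivalued, so obstacle and friction problems are included.

A robust solver for each Newton system does not settle (1.2), because the problem is nonconvex. Global minimizers can be nonunique and can depend discontinuously on the data [7, 16]. Local minimizers can also be very poor. In the discrete obstacle problem with $y\ge0$ and a unit downward force, all small controls give $y=0$, so $(y,u)=(0,0)$ is a local minimizer with cost $\|\hat y\|^2$. Yet for $\hat y>0$ the optimal cost tends to zero with $\beta$.

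Earlier work on global solutions takes several forms. Ahmad Ali, Deckelnick and Hinze [2, 3] give conditions that certify a computed stationary point as a global minimizer. For semilinear equations, the condition is that the adjoint state be smaller than a threshold which shrinks with $\beta$. Leyffer and Manns [11] and Pokotylo and Manns [17] derive lower bounds for bilinear problems from convex relaxations. Houska and Chachuat [10] give a complete search method in Hilbert space. Its running time for an absolute tolerance is bounded through regularity constants of the problem, rather than through the number of unknowns. We know of no earlier guarantee of relative accuracy for (1.2) with a number of solves that is uniform in $\beta$ and in the nonlinearity.

Our starting point is that the factor $K+\beta^{-1/2}M$ in (1.1) is the state operator under the feedback $u=(\hat y-y)/\sqrt\beta$. This reading makes sense for nonlinear equations. For monotone operators it gives a factor 2 approximation of the global optimum (Theorem 1), which monotonicity alone does not allow us to improve efficiently (Theorem 2).

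The main result, Theorem 3, replaces 2 by $1+\varepsilon$ for the discretization of (1.2) specified in Section 2. For monotone $g$ it uses at most $\exp(C\varepsilon^{-\mu})$ feedback solves, where $\mu=3d+1$ for elliptic and $\mu=3d+10$ for parabolic problems in $d$ space dimensions. The constant $C$ depends only on $d$, the regularity of the mesh and the ellipticity ratio. No adjoints, derivatives or smallness conditions are needed.

The proof uses three classical devices: Minty's parametrization of a monotone graph [12], Agmon's exponential weights [1], and the shifted grids of Hochbaum and Maass [9] and Baker [4]. Exponential decay of the sensitivities of optimal solutions is known for linear-quadratic problems [8] and under second-order conditions [20]. That is not available for global minimizers, which may jump. We instead prove locality and compactness for the feedback system, where they hold for all inputs and uniformly in $g$.

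Section 2 sets up the discrete problem, and Section 3 treats the factor 2. Section 4 contains the estimates for the feedback system. The approximation scheme is given in Section 5, and Section 6 discusses its limitations.

## 2 Nonlinear Control Problems

### 2.1 The discrete problem

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain with a conforming simplicial mesh. Let $h_T$ be the diameter of an element $T$, and $h=\max h_T$. The space $V_h$ consists of the continuous piecewise linear functions that vanish on $\partial\Omega$, extended by zero. It has interior nodes $x_i$, nodal basis $\phi_i$ and lumped masses $m_i=\int\phi_i$. We identify functions with their nodal vectors.

In the parabolic case we take time levels $n=1,\dots,n_t$ with step $k$. In the elliptic case we set $n_t=k=1$. The total number of nodes $(i,n)$ is $N$. We write

$$(v,w)=\sum_i m_iv_iw_i,\qquad \langle v,w\rangle=\sum_n k\,(v^n,w^n),\qquad \|\nabla v\|^2=\sum_n k\int|\nabla v^n|^2 .$$

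The norms of these two inner products are $|\cdot|_M$ and $\|\cdot\|$. The state equation, abbreviated as $u\in A(y)$, is

$$\omega\,\frac{y_i^n-y_i^{n-1}}{k}+\frac1{m_i}\int a^n(x,\nabla y^n)\cdot\nabla\phi_i+g_i^n(y_i^n)\ni u_i^n .\tag{2.1}$$

We minimize

$$J(y,u)=\sum_{i,n}k\,m_i\,G_i^n\big(y_i^n-\hat y_i^n,\ \sqrt\beta\,u_i^n\big)^2\tag{2.2}$$

over all pairs satisfying (2.1), and denote the optimal value by $J^*$. The *standard cost* (1.2) corresponds to $G(e,v)=(e^2+v^2)^{1/2}$. Our assumptions are as follows.

**(A1)** Each $a^n(\cdot,\xi)$ is integrable, and for all $\xi,\xi'\in\mathbb R^d$,
$$(a^n(x,\xi)-a^n(x,\xi'))\cdot(\xi-\xi')\ge|\xi-\xi'|^2,\qquad |a^n(x,\xi)-a^n(x,\xi')|\le\Lambda|\xi-\xi'| .$$

**(A2)** For some $\lambda\ge0$, each $g_i^n+\lambda\,\mathrm{id}$ is a maximal monotone graph on $\mathbb R$. We set
$$\kappa=1+2\lambda\sqrt\beta,\qquad \tau=\sqrt\beta/\kappa .$$

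**(A3)** Each $G_i^n$ is Lipschitz with constant $L\ge1$, and $G_i^n(e,v)\ge(e^2+v^2)^{1/2}$.

**(A4)** Each $h_T$ is at most $\gamma$ times the inradius of $T$. If $h^2>\tau$, we also require $h\le\gamma h_T$ for all $T$.

The lower constant 1 in (A1) is a normalization. Assumption (A2) holds with $\lambda=0$ for $y^3$, $\sinh y$, $\max(y,0)$, the sign graph, and the normal cone of any closed interval. It holds with $\lambda=1$ for $y^3-y$. Source terms can be included in $g$. Assumption (A4) admits quasi-uniform meshes, and also graded meshes with $h^2\le\tau$.

Throughout, $C$ denotes a constant depending only on $d$, $\gamma$, $\Lambda$ and an upper bound for $\kappa$. For monotone $g$ we have $\kappa=1$.

### 2.2 Feedback solves

The first two terms of (2.1) form a continuous monotone operator. Hence $A+\lambda I$ is maximal monotone [6]. Since $\lambda\tau<\frac12$, Minty's theorem [12] shows that for every $z$ the system

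$$u\in A(y),\qquad u=(\hat y+z-y)/\tau\tag{2.3}$$

has exactly one solution. We call its exact computation a *feedback solve*. It is a solve of the state equation with the additional term $y/\tau$. Every feasible pair arises in this way, from $z=y-\hat y+\tau u$.

Write $E(z)=y-\hat y$ for the solution of (2.3). Define, node by node,

$$\Phi(e,z)=G\big(e,\kappa(z-e)\big),\qquad F(z)=\Phi(E(z),z).$$

The cost of the solution of (2.3) is $J(z):=\|F(z)\|^2$. Our problem is therefore the unconstrained minimization of $J(z)$. From (A3) and $z=e+(z-e)$ we obtain, at each node,

$$|z|\le\sqrt2\,\Phi(e,z),\qquad |\Phi(e,z)-\Phi(e',z')|\le2\kappa L\big(|e-e'|+|z-z'|\big).\tag{2.4}$$

## 3 A Nonlinear Version of the Matching Approximation

In this section $A$ is any maximal monotone operator on a Hilbert space, $\tau=\sqrt\beta$, and $J(y,u)=\|y-\hat y\|^2+\beta\|u\|^2$. The infimum of $J$ over the graph of $A$ is $J^*$.

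**Theorem 1** *The map $(y,u)\mapsto w=y+\tau u$ is a bijection from the graph of $A$ onto the space, and*

$$\tfrac12\|w-w'\|^2\le\|y-y'\|^2+\beta\|u-u'\|^2\le\|w-w'\|^2 .\tag{3.1}$$

*The pair $(y_0,u_0)$ corresponding to $w=\hat y$ satisfies*

$$\tfrac12J(y_0,u_0)\le J^*\le J(y_0,u_0).\tag{3.2}$$

**Proof.** The bijection is Minty's. Expanding $\|w-w'\|^2$ produces the cross term $2\tau\langle y-y',u-u'\rangle$. This lies between $0$ and $\|y-y'\|^2+\beta\|u-u'\|^2$, which proves (3.1).

Put $r=\hat y-y_0=\tau u_0$, so that $J(y_0,u_0)=2\|r\|^2$. For any pair $(y,u)$, expansion of the squares gives

$$J(y,u)=\|r\|^2+\|\hat y-y+\tau u-r\|^2+2\tau\langle y-y_0,u-u_0\rangle .$$

On the graph of $A$ the last term is nonnegative, and (3.2) follows. □

For $A=M^{-1}K$ with the inner product of $M$, we have $\|y\|^2+\beta\|u\|^2=\beta y^TSy$ and $\|w\|^2=\beta y^T\hat Sy$. Thus (3.1) reduces to Theorem 4 of [15]. The inequality (3.2) is elementary, but it shows that one solve yields both a good control and a lower bound for the global optimum.

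The next result uses a hidden-direction argument of the kind found in [13].

**Theorem 2** *Let $0<\delta<\frac14$, $\beta=1$ and $\hat y=0$, and let the space be Euclidean $\mathbb R^N$. Consider a deterministic algorithm that accesses $A$ only through feedback solves and returns one of the pairs computed. If its cost is less than $2J^*/(1+4\delta)$ for every maximal monotone $A$ with $J^*>0$, then it needs at least $e^{\delta N}$ solves in the worst case.*

**Proof.** For a nonexpansive map $B$ on $\mathbb R^N$, the pairs $y=\frac12(w+Bw)$, $u=\frac12(w-Bw)$ form a maximal monotone graph [12]. On this graph $J=\frac12(|w|^2+|Bw|^2)$.

Fix a unit vector $e$, and run the algorithm on $B_0w=e$. Every pair it computes has $J\ge\frac12$. For a unit vector $x$, define the nonexpansive map

$$B_xw=\Big(1-\big(\tfrac12-\delta-|w-\tfrac12x|\big)_+\Big)e .$$

Taking $w=\frac12x$ shows that its optimal cost is at most $\frac14+\delta$. This optimal cost is positive because $|B_xw|\ge\frac12$.

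If $B_xw\ne B_0w$, then $w\neq0$ and $w\cdot x>|w|^2+\delta(1-\delta)\ge\sqrt{2\delta}\,|w|$. A spherical cap $\{x:x\cdot w\ge t|w|\}$ has normalized measure at most $e^{-Nt^2/2}$ for $0<t<1$ [5, Lemma 2.2]. So each solve distinguishes $B_x$ from $B_0$ only for a set of $x$ of measure at most $e^{-\delta N}$.

With fewer than $e^{\delta N}$ solves, some $B_x$ is never distinguished. For that operator the algorithm returns a cost of at least $\frac12\ge2J^*/(1+4\delta)$. □

To go below the factor 2, we must use the differential structure of $A$.

## 4 Parameter-Independent Estimates for the Feedback System

We return to (2.1) under (A1)–(A4). Fix $z,z'$, and put $\zeta=z-z'$ and $v=E(z)-E(z')$. Subtracting the two systems (2.3) gives $v^0=0$ in the parabolic case, and

$$\frac{\omega\tau}k(v^n-v^{n-1},\psi)+\tau\int f^n\cdot\nabla\psi+(c^n,\psi)=(\zeta^n,\psi)\qquad\forall\psi\in V_h .\tag{4.1}$$

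Here $f^n$ is the difference of the fluxes, and $c^n$ is $v^n$ plus $\tau$ times the difference of the selected values of $g$. By (A1), (A2) and $\lambda\tau<\frac12$,

$$f^n\cdot\nabla v^n\ge|\nabla v^n|^2,\qquad |f^n|\le\Lambda|\nabla v^n|,\qquad c_i^nv_i^n\ge\tfrac12(v_i^n)^2 .\tag{4.2}$$

We have no upper bound on $c$. Every test function below is, at each node, a nonnegative multiple of $v$, and so none is needed.

**Lemma 1** *We have $\frac12\|v\|^2\le\langle\zeta,v\rangle$ and*

$$\|v\|\le2\|\zeta\|,\qquad \tau\|\nabla v\|^2\le\|\zeta\|^2,\qquad \omega\tau|v^n|_M^2\le\|\zeta\|^2\quad\text{for all }n .$$

**Proof.** Take $\psi=kv^l$ at level $l$ and sum over $l\le n$. Using $2(v^l-v^{l-1},v^l)\ge|v^l|_M^2-|v^{l-1}|_M^2$, we obtain

$$\frac{\omega\tau}2|v^n|_M^2+\sum_{l\le n}k\Big(\tau\int|\nabla v^l|^2+\tfrac12|v^l|_M^2\Big)\le\sum_{l\le n}k(\zeta^l,v^l).$$

The assertions follow from the inequalities of Cauchy–Schwarz and Young. □

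### 4.1 Locality

The natural length and time scales are $\ell=\max(\sqrt\tau,h)$ and $\ell_t=\max(\tau,k)$. We give the node $(i,n)$ the *position* $x_i/\ell\in\mathbb R^D$, with $D=d$, in the elliptic case. In the parabolic case its position is $(x_i/\ell,nk/\ell_t)\in\mathbb R^D$, with $D=d+1$.

Distances in $\mathbb R^D$ are taken in the maximum norm. For $X\subset\mathbb R^D$, the norm $\|\cdot\|_X$ is the norm $\|\cdot\|$ restricted to nodes with positions in $X$.

**Lemma 2** *There is $\theta\in(0,1]$, depending only on $d,\gamma,\Lambda$, such that if $\rho>0$ and $\log\rho$ is $\theta$-Lipschitz on $\mathbb R^D$, then*

$$\|\rho v\|\le4\|\rho\zeta\|,\qquad \|\rho(F(z)-F(z'))\|\le CL\|\rho\zeta\| .\tag{4.3}$$

**Proof.** Test (4.1) with the function whose nodal values are $\psi_i=(\rho_i^n)^2v_i^n$.

Fix a level and an element $T$. Let $\rho_T$ be the weight at one vertex of $T$, and let $v_T$ be the maximum of $|v|$ on $T$. At every vertex, $|\rho_i^2-\rho_T^2|\le C\theta(h_T/\ell)\rho_T^2$. Shape regularity then gives $|\nabla\psi-\rho_T^2\nabla v|\le C\theta\ell^{-1}\rho_T^2v_T$. By (4.2),

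$$f\cdot\nabla\psi\ge\rho_T^2\big(|\nabla v|^2-C\theta\ell^{-1}|\nabla v|\,v_T\big)\ge-C\theta^2\ell^{-2}\rho_T^2v_T^2 .$$

Since $\tau\le\ell^2$, the flux terms, multiplied by $k$ and summed, are at least $-C\theta^2\|\rho v\|^2$.

In the parabolic case, summation by parts bounds the time differences from below by

$$-\frac\tau2\sum_{n<n_t}\sum_im_i\big((\rho_i^{n+1})^2-(\rho_i^n)^2\big)(v_i^n)^2\ \ge\ -C\theta\frac\tau{\ell_t}\|\rho v\|^2\ \ge\ -C\theta\|\rho v\|^2 .$$

Hence $(\frac12-C\theta)\|\rho v\|^2\le\|\rho\zeta\|\,\|\rho v\|$, with $C$ independent of $\kappa$. Choosing $\theta$ small proves the first bound. The second follows from (2.4). □

Taking $\rho=1$ shows that $F$ is $CL$-Lipschitz. By (2.4), $J$ is coercive, so it has a minimizer $z^*$, and $\|z^*\|^2\le2J^*$. Consequently

$$\|F(0)\|\le\|F(z^*)\|+CL\|z^*\|\le CL\sqrt{J^*}.\tag{4.4}$$

### 4.2 Compactness

Since $c$ is not bounded, (4.1) gives no direct bound on the time derivative of $v$. A truncated test function provides a substitute.

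**Lemma 3** *In the parabolic case, for integers $j\ge1$ with $jk\le\tau$,*

$$\sum_{n\le n_t-j}k\,|v^{n+j}-v^n|_M^2\le C\,(jk/\tau)^{1/2}\|\zeta\|^2 .$$

**Proof.** Fix $n$. For $n\le l\le n+j$, let $\psi_i^l$ be $v_i^l$ minus its projection onto the interval with endpoints $0$ and $v_i^n$. Then $\psi^n=0$. Each $\psi_i^l$ is $v_i^l$ times a number in $[0,1]$, so $(c^l,\psi^l)\ge0$.

Half the squared distance to an interval is convex, and therefore

$$2(v^l-v^{l-1},\psi^l)\ge|\psi^l|_M^2-|\psi^{l-1}|_M^2 .$$

Moreover, $\psi_i^l$ is a fixed function of $(v_i^l,v_i^n)$ that is 1-Lipschitz in each argument. By shape regularity, $|\nabla\psi^l|\le C(|\nabla v^l|+|\nabla v^n|)$ on each element.

Test (4.1) at level $l$ with $k\psi^l$, and sum over $n<l\le n+j$. With $\Psi^n=\psi^{n+j}$, this gives

$$\frac\tau2|\Psi^n|_M^2\le\sum_{l=n+1}^{n+j}k\Big(|\zeta^l|_M|v^l|_M+C\tau\int\big(|\nabla v^l|^2+|\nabla v^n|^2\big)\Big).$$

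Multiplying by $k$, summing over $n$ and using Lemma 1, we find

$$\sum_nk|\Psi^n|_M^2\le C(jk/\tau)\|\zeta\|^2 .\tag{4.5}$$

At one node write $X=v_i^n$, $Y=v_i^{n+j}$ and $Z=Y-\Psi_i^n$. Since $Z$ lies between $0$ and $X$,

$$(X-Z)^2\le X^2-Z^2\le X^2-Y^2+2|Y||\Psi_i^n| .$$

Thus $(X-Y)^2\le2(X^2-Y^2)+4|Y||\Psi_i^n|+2(\Psi_i^n)^2$.

Sum this with weights $km_i$. The first term telescopes to at most $2\sum_{n\le j}k|v^n|_M^2$, which is at most $2(jk/\tau)\|\zeta\|^2$ by Lemma 1. The other two terms are bounded by (4.5) and $\|v\|\le2\|\zeta\|$. □

Set $d_*=d$ in the elliptic case and $d_*=d+4$ in the parabolic case. A *unit cube* is a set $l+[0,1)^D$ with $l\in\mathbb Z^D$.

**Lemma 4** *Let $1/\eta\ge2$ be an integer. The nodes in each unit cube can be divided into at most $C\eta^{-d_*}$ groups, independently of $a,g,G,\hat y$, with the following property. If $\Pi$ is the orthogonal projection onto vectors that are constant on each group, then*

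$$\|(I-\Pi)v\|\le C\eta\|\zeta\|,\tag{4.6}$$

$$\|v\|\le C\sqrt\eta\,\|\zeta\|\quad\text{whenever }\Pi\zeta=0 .\tag{4.7}$$

**Proof.** We first group the spatial nodes. Call a node *coarse* if $h^2>\tau$, or if it belongs to an element of diameter greater than $\eta\ell$. By (A4), coarse nodes are at least $\eta\ell/C$ apart. A cube of side $\ell$ therefore contains at most $C\eta^{-d}$ of them, and each forms its own group.

If other nodes exist, then $\ell^2=\tau$. We group them according to the cells $\eta\ell(l+[0,1)^d)$, $l\in\mathbb Z^d$. The elements meeting the nodes of such a group lie in the concentric cube $W$ of side $3\eta\ell$. Let $\bar v$ be the mean of $v^n$ over $W$. Equivalence of norms for affine functions on a simplex and Poincaré's inequality give

$$\sum_{i\in\text{group}}m_i(v_i^n-\bar v)^2\le C\int_W(v^n-\bar v)^2\le C\eta^2\tau\int_W|\nabla v^n|^2 .$$

The cubes $W$ have bounded overlap. By Lemma 1, the spatial projection $\Pi_x$ satisfies (4.6). In the elliptic case we take $\Pi=\Pi_x$.

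In the parabolic case we also group the time levels, according to the interval $\eta^4[l,l+1)$ containing $nk/\ell_t$. Let $\Pi_t$ be the associated projection. If $k\ge\eta^4\ell_t$, then $\Pi_t=I$.

Otherwise $\ell_t=\tau$. Put $j_0=\lfloor\eta^4\tau/k\rfloor\ge1$. Every time group has at most $j_0+1$ levels, and all but the first and last have at least $j_0$. By Lemma 1, those two groups contribute at most $4\eta^4\|\zeta\|^2$ to $\|(I-\Pi_t)v\|^2$.

For any other group, the sum of squared deviations from the mean equals the sum of squared pairwise differences divided by the number of levels. By Lemma 3, these groups together contribute at most

$$\frac1{j_0}\sum_{j=1}^{j_0}\sum_nk|v^{n+j}-v^n|_M^2\le C\eta^2\|\zeta\|^2 .$$

The product groups have projection $\Pi=\Pi_x\Pi_t$, and (4.6) follows from $I-\Pi=(I-\Pi_x)+\Pi_x(I-\Pi_t)$.

Finally, if $\Pi\zeta=0$, then $\frac12\|v\|^2\le\langle\zeta,(I-\Pi)v\rangle\le C\eta\|\zeta\|^2$. This is (4.7). □

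## 5 An Approximation Scheme for the Global Minimum

We divide $\mathbb R^D$ into boxes separated by corridors in which $z=0$. Section 4 shows that the boxes barely interact, and that a short list of candidates suffices in each. One feedback solve can then test a candidate in every box at once.

### 5.1 The algorithm

Given an integer $s\ge2$, set

$$\eta=s^{-2},\qquad b=\lceil2\theta^{-1}\log s\rceil,\qquad R=4bs,$$

and form the groups of Lemma 4. For each *shift* $\sigma\in\{0,\dots,s-1\}$, define *boxes* and their *cores* by

$$Q=4b\sigma\mathbf 1+Rl+[0,R)^D,\qquad Q^\circ=4b\sigma\mathbf 1+Rl+[b,R-b)^D,\qquad l\in\mathbb Z^D,$$

where $\mathbf 1=(1,\dots,1)$. Both are unions of unit cubes, so $\Pi$ commutes with restriction to them.

Let $\nu$ be the largest number of groups in any core, or 1 if all cores are empty. Then $\nu\le CR^D\eta^{-d_*}$. Let

$$\mathcal N=\Big\{\alpha\in\frac{\eta}{\sqrt{2\nu}}\,\mathbb Z^{2\nu}:\ |\alpha|\le1\Big\}.$$

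Rounding towards zero shows that every point of the unit ball is within $\eta$ of $\mathcal N$. Comparing volumes with the ball of radius $\frac32$ gives $|\mathcal N|\le(7/\eta)^{2\nu}$.

**Round 1.** Solve (2.3) with $z=0$. Put $e_0=E(0)$ and $r_Q=\sqrt2\,\|F(0)\|_Q$.

**Round 2.** For each shift, each box $Q$ and each $\alpha\in\mathcal N$, let $\chi_1,\chi_2,\dots$ be the normalized indicators of the groups in $Q^\circ$, and put

$$p=3r_Q\sum_j\alpha_j\chi_j,\qquad q=3r_Q\sum_j\alpha_{\nu+j}\chi_j .$$

Choose the *candidate* $z_Q^\alpha$ to solve

$$\min\ \|\Phi(e_0+q,z)\|_{Q^\circ}\quad\text{over }z\text{ supported in }Q^\circ\text{ with }\Pi z=p .\tag{5.1}$$

For each shift and each $\alpha$, solve (2.3) with $z^\alpha=\sum_Qz_Q^\alpha$.

**Round 3.** For each shift $\sigma$ and each box $Q$, choose $\alpha(Q)$ to minimize $\|F(z^\alpha)\|_Q$. Solve (2.3) with $z_\sigma=\sum_Qz_Q^{\alpha(Q)}$. Return the best of the $s$ resulting pairs.

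**Note.** Problem (5.1) has a solution by (2.4), and involves no PDE. For the standard cost its solution is $p+(I-\Pi)e_0$ on $Q^\circ$. In that case, once the nodes have been sorted into groups and boxes, the algorithm needs $O(N)$ further operations per solve. If $G(e,\cdot)^2$ is convex, (5.1) reduces to finding one scalar multiplier per group. For other $G$ we make no claim about the cost of (5.1).

**Theorem 3** *Assume (A1)–(A4), and let $0<\varepsilon\le1$. There is $C_1\geq2$, depending only on $d,\gamma,\Lambda$ and a bound for $\kappa$, such that for $s=\lceil C_1L^2/\varepsilon\rceil$,*

$$\frac1s\sum_\sigma J(z_\sigma)\le(1+\varepsilon)J^* .\tag{5.2}$$

*In particular, the algorithm returns a solution $(y,u)$ of (2.1) with $J(y,u)\le(1+\varepsilon)J^*$. It uses three rounds of mutually independent feedback solves, and their total number is at most*

$$\exp\big(C(L^2/\varepsilon)^\mu\big),$$

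*where $\mu=3d+1$ in the elliptic case and $\mu=3d+10$ in the parabolic case.*

### 5.2 Analysis

For a fixed shift and a vector $z_Q$ supported in $Q^\circ$, define the *local cost* $\mathcal C_Q(z_Q)=\|F(z_Q)\|_Q$. We first show that it is almost unaffected by the choices made in other boxes.

**Lemma 5** *Given numbers $\bar r_Q\ge0$, there are numbers $\vartheta_Q\ge0$ with*

$$\Big(\sum_Q\vartheta_Q^2\Big)^{1/2}\le CLs^{-2}\Big(\sum_Q\bar r_Q^2\Big)^{1/2}$$

*and the following property. For every family of vectors $z_Q$ supported in $Q^\circ$ with $\|z_Q\|\le\bar r_Q$, the sum $z=\sum_Qz_Q$ satisfies*

$$\big|\,\|F(z)\|_Q-\mathcal C_Q(z_Q)\big|\le\vartheta_Q\quad\text{for all }Q .$$

**Proof.** Apply Lemma 2 with $\rho=\exp(-\theta\,\mathrm{dist}(\cdot,Q))$. This gives

$$\|F(z)-F(z_Q)\|_Q^2\le CL^2\sum_{P\ne Q}e^{-2\theta\,\mathrm{dist}(P^\circ,Q)}\,\bar r_P^2=:\vartheta_Q^2 .$$

If $P$ and $Q$ have lattice indices $l'$ and $l$, then $\mathrm{dist}(P^\circ,Q)\ge b+R(|l-l'|_\infty-1)$. For fixed $P$, the exponentials therefore sum over $Q$ to at most $Ce^{-2\theta b}\le Cs^{-4}$. □

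Next we show that the candidates contain a nearly optimal local choice.

**Lemma 6** *Let $s\ge L$. Every candidate satisfies $\|z_Q^\alpha\|\le CLr_Q$. Moreover,*

$$\min_{\alpha\in\mathcal N}\mathcal C_Q(z_Q^\alpha)\le\min_{z_Q}\mathcal C_Q(z_Q)+CLs^{-1}r_Q,$$

*where the last minimum is over all vectors supported in $Q^\circ$.*

**Proof.** The vector $p$ is admissible in (5.1). By (2.4),

$$\|z_Q^\alpha\|\le\sqrt2\,\|\Phi(e_0+q,p)\|_{Q^\circ}\le\sqrt2\,\|F(0)\|_Q+CL(\|p\|+\|q\|)\le CLr_Q .$$

Also by (2.4), $\mathcal C_Q$ has a minimizer $\bar z$, and $\|\bar z\|\le\sqrt2\,\mathcal C_Q(\bar z)\le\sqrt2\,\mathcal C_Q(0)=r_Q$. Let $\bar p=\Pi\bar z$, and let $\bar q$ be the restriction of $\Pi(E(\bar z)-e_0)$ to $Q^\circ$. Then $\|\bar p\|\le r_Q$, and $\|\bar q\|\le2r_Q$ by Lemma 1. Hence some $\alpha\in\mathcal N$ has $\|p-\bar p\|\le3\eta r_Q$ and $\|q-\bar q\|\le3\eta r_Q$. For this $\alpha$, (4.6) gives

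$$\|E(\bar z)-(e_0+q)\|_{Q^\circ}\le C\eta r_Q .\tag{5.3}$$

The vector $z'=\bar z+p-\bar p$ is admissible in (5.1). Using (2.4) and (5.3), we obtain

$$\|\Phi(e_0+q,z_Q^\alpha)\|_{Q^\circ}\le\|\Phi(e_0+q,z')\|_{Q^\circ}\le\|F(\bar z)\|_{Q^\circ}+CL\eta r_Q .\tag{5.4}$$

Since $L\eta\le1$, (2.4) and (5.4) give the better bound $\|z_Q^\alpha\|\le Cr_Q$ for this candidate. As $\Pi(z_Q^\alpha-z')=0$, it follows from (4.7) and Lemma 1 that

$$\|E(z_Q^\alpha)-E(\bar z)\|\le C\sqrt\eta\,\|z_Q^\alpha-z'\|+2\|z'-\bar z\|\le Cs^{-1}r_Q .\tag{5.5}$$

Combining (2.4) with (5.3)–(5.5) gives

$$\|F(z_Q^\alpha)\|_{Q^\circ}\le\|F(\bar z)\|_{Q^\circ}+CLs^{-1}r_Q .$$

On $Q\setminus Q^\circ$ both $z_Q^\alpha$ and $\bar z$ vanish, so (2.4) and (5.5) give the same inequality there. The two inequalities together prove the claim. □

**Proof of Theorem 3.** Note that $s\ge L$. We proceed in three steps.

*Step 1: removing the corridors.* Let $\Gamma_\sigma$ be the complement of the cores. It consists of the points with some coordinate in $4b\sigma+[-b,b)$ modulo $R$. Define $\Gamma_\sigma^+$ in the same way with $[-2b,2b)$. Each point lies in $\Gamma_\sigma^+$ for at most $D$ shifts. Hence the numbers $\delta_\sigma=\|F(z^*)\|_{\Gamma_\sigma^+}^2$ have mean at most $DJ^*/s$.

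Let $z_\sigma^*$ equal $z^*$ on the cores and zero on $\Gamma_\sigma$. Put $\Delta=F(z_\sigma^*)-F(z^*)$. By (2.4), $\|z_\sigma^*-z^*\|^2\le2\delta_\sigma$. Lemma 2, applied with $\rho=1$ and with $\rho=\exp(\theta\,\mathrm{dist}(\cdot,\Gamma_\sigma))$, gives

$$\|\Delta\|\le CL\sqrt{\delta_\sigma},\qquad \|\Delta\|_{\mathbb R^D\setminus\Gamma_\sigma^+}\le CLs^{-2}\sqrt{J^*}.$$

Expand $\|F(z^*)+\Delta\|^2$, and split the cross term between $\Gamma_\sigma^+$ and its complement. This yields $J(z_\sigma^*)\le J^*+CL^2\delta_\sigma+CLs^{-2}J^*$. Averaging,

$$\frac1s\sum_\sigma J(z_\sigma^*)\le(1+CL^2/s)\,J^* .\tag{5.6}$$

*Step 2: comparing box by box.* Fix $\sigma$, and let $z_Q^*$ be the restriction of $z^*$ to $Q^\circ$. Lemma 5 with $\bar r_Q=\|z_Q^*\|$ gives

$$\Big(\sum_Q\mathcal C_Q(z_Q^*)^2\Big)^{1/2}\le\sqrt{J(z_\sigma^*)}+CLs^{-2}\sqrt{J^*}.\tag{5.7}$$

Now apply Lemma 5 with $\bar r_Q=CLr_Q$, which by Lemma 6 covers every combination of candidates. By (4.4),

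$$\Big(\sum_Qr_Q^2\Big)^{1/2}\le CL\sqrt{J^*},\qquad \Big(\sum_Q\vartheta_Q^2\Big)^{1/2}\le CL^3s^{-2}\sqrt{J^*}.\tag{5.8}$$

For each $Q$ and every $\alpha\in\mathcal N$, the choice of $\alpha(Q)$ implies

$$\|F(z_\sigma)\|_Q\le\mathcal C_Q(z_Q^{\alpha(Q)})+\vartheta_Q\le\|F(z^{\alpha(Q)})\|_Q+2\vartheta_Q\le\|F(z^\alpha)\|_Q+2\vartheta_Q\le\mathcal C_Q(z_Q^\alpha)+3\vartheta_Q .$$

Minimizing over $\alpha$ and using Lemma 6, we find

$$\|F(z_\sigma)\|_Q\le\mathcal C_Q(z_Q^*)+CLs^{-1}r_Q+3\vartheta_Q .$$

Minkowski's inequality over the boxes, with (5.7), (5.8) and $s\ge L$, gives

$$\sqrt{J(z_\sigma)}\le\sqrt{J(z_\sigma^*)}+CL^2s^{-1}\sqrt{J^*}.$$

*Step 3: conclusion.* Minkowski's inequality over the shifts and (5.6) show that the left side of (5.2) is at most $(1+CL^2/s)^2J^*$. A sufficiently large $C_1$ gives (5.2).

The number of solves is $1+s(|\mathcal N|+1)$. Since $|\mathcal N|\le(7s^2)^{2\nu}$ and $\nu\le Cs^{D+2d_*}(\log s)^D$, its logarithm is at most $Cs^{D+2d_*+1}$. Finally, $D+2d_*+1=\mu$ in both cases. □

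### 5.3 Constraints and feedback with preview

Allowing a general $G$ lets us treat bounds on the state and the control.

**Corollary 1** *Assume (A1), (A2) and (A4), and let $J$ be the standard cost. Impose $y_i^n\in Y_i^n$ and $u_i^n\in U_i^n$ for closed intervals $Y_i^n,U_i^n$. Suppose this constrained problem is feasible, with optimal value $J_c$. For $0<\varepsilon\le1$, at most $\exp(C\varepsilon^{-2\mu})$ feedback solves produce a solution of (2.1) with*

$$J(y,u)\le(1+\varepsilon)J_c,\qquad \|\mathrm{dist}(y,Y)\|^2+\beta\|\mathrm{dist}(u,U)\|^2\le\varepsilon J_c .$$

**Proof.** At each node take

$$G(e,v)^2=e^2+v^2+\frac2\varepsilon\Big(\mathrm{dist}(\hat y+e,Y)^2+\mathrm{dist}(v,\sqrt\beta\,U)^2\Big).$$

This is convex and satisfies (A3) with $L^2=1+2/\varepsilon$. The corresponding optimal value is at most $J_c$. Theorem 3 gives a pair with penalized cost at most $(1+\varepsilon)J_c\le2J_c$, and both bounds follow. □

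In the parabolic case, the control of Theorem 1 uses no information about the future. A short preview of the data suffices to improve its factor to $1+\varepsilon$.

**Corollary 2** *In the parabolic case of Theorem 3, choose $\sigma$ uniformly at random, independently of the data. The control given by $z_\sigma$ has expected cost at most $(1+\varepsilon)J^*$. Its value at time $t$ depends on $\hat y,a,g,G$ only up to the time*

$$t+C\,(L^2/\varepsilon)\log(2L^2/\varepsilon)\,\max(\sqrt\beta,k).$$

**Proof.** The first statement is (5.2). Every feedback solve proceeds forward in time. The candidates and the selection in a box therefore depend only on data up to the final time of that box. A box has duration $R\ell_t$, which is bounded as stated. □

## 6 Conclusions

The matching bound of [15] has a nonlinear form, under which one feedback solve approximates the global optimum within a factor 2. For the elliptic and parabolic problems of Section 2, any factor $1+\varepsilon$ can be reached with a number of solves that does not grow as the mesh is refined, as $\beta\to0$, or as the nonlinearity becomes stiff or nonsmooth.

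Theorem 1 can be used as it stands, as a starting point for a local method and as a lower bound. Theorem 3 is a complexity result: its constant is far too large for computation, and we do not claim that its dependence on $\varepsilon$ is optimal. It counts exact solves and requires control and observation throughout the domain. Corollary 1 enforces constraints only approximately, and its bound on the control violation is weak when the control term is a small part of $J_c$. We leave open whether exact control constraints, or control on a subdomain, admit an approximation scheme that is uniform in $\beta$.
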